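# Convergence Rates of Residual Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual belief propagation always updates the message that would change the most. It was introduced in 2006 with an analysis of max-norm contractions that gives a rate for round-robin updates, but none for the residual schedule itself. We determine the worst-case complexity of this schedule.

For sum-product on pairwise models, it matches the guarantee of synchronous propagation message by message, up to an additive term. It is also polynomial under the weaker spectral condition of Mooij and Kappen.

For general contractions the answer is very different. Suppose that the modulus is $\gamma$ and that each of the $N$ messages depends on at most $d$ messages. Then halving the residual takes $\Theta_\gamma(Nd^{\lfloor\kappa\rfloor})$ updates in the worst case, whenever $\kappa=\log(1-\gamma)/\log\gamma$ is not an integer. Round-robin needs $O_\gamma(N)$. A slowdown exponential in $1/(1-\gamma)$ already occurs for sum-product on binary Bayesian networks started from uniform messages.

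## 1 Introduction

Belief propagation (BP) [15] is a basic method for approximate inference in graphical models. On graphs with cycles, its behaviour depends strongly on the order of the updates. Elidan, McGraw and Koller [5] proposed to choose this order greedily, by always updating a message of largest residual. Their algorithm, residual belief propagation (RBP), has become a standard schedule. It underlies later dynamic schedules [16], parallel inference systems [1, 7] and decoders for low-density parity-check codes [17].

The theory in [5] treats message passing as a general fixed point iteration, and assumes that the synchronous update is a contraction in a max-norm. Under this assumption, every schedule that keeps visiting all messages converges, and round-robin has a rate bound at least as good as the synchronous one. The residual rule is supported by a heuristic argument and by experiments. This leaves open the question studied here: *under the same assumption, how many updates does the residual schedule need, and does it retain the guarantee of the schedules it was designed to replace?*

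**Related work.** Asynchronous iteration of max-norm contractions is classical [3]. Its rates are expressed through periods in which every coordinate is updated, and the greedy rule comes with no bound on such periods. Checkable contraction conditions for BP were given in [8, 14], and rates for synchronous BP on ferromagnetic models in [10]. Variants of residual scheduling were analysed on chains and trees in [7, 1]. For the related method of prioritized sweeping, convergence is proved in [12]. We know of no earlier bound on the number of RBP updates under the hypotheses of [5] or [14].

More is known for linear problems and for problems with a convex objective. Greedy relaxation of generalized diagonally dominant linear systems is analysed in [6] through a weighted $\ell_1$ norm of the residual. Push algorithms for PageRank [2, 13] rest on an identity expressing the error as a resolvent applied to the residual. Greedy Bregman projections are analysed in [11] by combining a one-step progress identity with a bound on the remaining distance in terms of the largest residual. Our Theorem 4.1 uses this two-step argument, applied separately to each component of a nonlinear version of the resolvent identity. Our lower bounds use nested recomputation, as does the exponential example for Dijkstra's algorithm with negative lengths [9]. The additional difficulty here is that a contraction shrinks every signal, whereas the greedy rule prefers large ones.

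**Contribution.** Sec. 2 sets up the problem and Sec. 3 gives two estimates on the iterates. In Sec. 4 we prove the following.

- On pairwise models where sum-product is a max-norm contraction, RBP updates each message at most $1/(1-\gamma)$ more times than the synchronous bound requires. Under the spectral condition $\rho<1$ of [14], it halves the residual in $O(N^2/(1-\rho))$ updates, and the order $N^2$ is attained.
- For general max-norm contractions, the answer to the question above is negative. We give matching upper and lower bounds. The worst case is linear in $N$ for $\gamma<1/2$, superlinear for every $\gamma>1/2$, and of order $N^{22}$ for $\gamma=0.9$.
- The slowdown occurs for the sum-product updates themselves once larger factors are allowed.

**Notation.** Inequalities between vectors are entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_e$ for a coordinate vector, and $\rho(A)$ for the spectral radius of $A$. Logarithms are natural. The neighbours of a vertex $u$ form the set $\partial u$.

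## 2 Belief propagation as a fixed point problem

Let $E$ be a set of $N$ message indices. For $e\in E$, let $X_e$ be a nonempty closed subset of a finite-dimensional normed space. We equip $X=\prod_eX_e$ with $\|x\|=\max_e\|x_e\|$ and consider a map $F=(F_e)_{e\in E}\colon X\to X$. The max-norm contraction hypothesis is that, for some $\gamma\in(0,1)$,

$$\|F(x)-F(y)\|\le\gamma\|x-y\|\qquad(x,y\in X).\tag{C}$$

We say that $F$ has *in-degree at most $d$* if each $F_e$ depends only on the coordinates in a set $P(e)$ with $|P(e)|\le d$.

We also use a second hypothesis: for some nonnegative matrix $A$ with $\rho(A)<1$,

$$\|F_e(x)-F_e(y)\|\le\sum_{f\in E}A_{ef}\|x_f-y_f\|\qquad(e\in E,\ x,y\in X).\tag{D}$$

In this case we set $R=(I-A)^{-1}=\sum_{j\ge0}A^j$ and $\chi=R\mathbf 1\ge\mathbf 1$. Since $A\chi=\chi-\mathbf 1$, the map $F$ contracts the norm $\max_e\|x_e\|/\chi_e$. Thus either hypothesis gives a unique fixed point $x^\star$.

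Consider now a distribution $p(s)\propto\prod_v\phi_v(s_v)\prod_I\psi_I(s_I)$ on finitely many discrete variables, with strictly positive potentials. The index $e=(I\to v)$ denotes the message from a factor $I$ to a variable $v\in I$. We represent it by its logarithm, modulo constants, and use the *dynamic range* norm $\|x_e\|=\max x_e-\min x_e$, which agrees up to scaling with those of [8, 14]. The sum-product map is

$$F_{I\to v}(x)(s_v)=\log\sum_{s_{I\setminus v}}\psi_I(s_I)\prod_{u\in I\setminus v}\phi_u(s_u)\exp\Big(\sum_{J\ni u,\ J\ne I}x_{J\to u}(s_u)\Big).\tag{2.1}$$

The model is *pairwise* if its factors are the edges of a simple graph. We then write $u\to v$ for $\{u,v\}\to v$ and define

$$\tau_{uv}=\tanh\Big(\frac14\max_{s,s',r,r'}\log\frac{\psi_{uv}(s,r)\psi_{uv}(s',r')}{\psi_{uv}(s,r')\psi_{uv}(s',r)}\Big),\qquad A_{u\to v,\,w\to u}=\tau_{uv}\quad(w\in\partial u\setminus v),\tag{2.2}$$

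with all other entries of $A$ equal to zero. Note that $\tau_{uv}=\tau_{vu}\in[0,1)$. The spectral condition of Mooij and Kappen [14] is $\rho(A)<1$.

## 3 Greedy updates for message passing

> **Algorithm 1** (Residual propagation [5])
>
> **Input:** $F$ and $x^0\in X$.
>
> **For** $t=0,1,\dots$
> 1. Set $r_e^t=\|F_e(x^t)-x_e^t\|$ and $\delta_t=\max_er_e^t$.
> 2. Choose $e_t$ with $r^t_{e_t}=\delta_t$.
> 3. Set $x^{t+1}_{e_t}=F_{e_t}(x^t)$ and leave the other messages unchanged.

RBP is Algorithm 1 applied to (2.1). All our results hold for every way of breaking ties.

For $0<\varepsilon<\delta_0$, let $T(\varepsilon)$ be the first $t$ with $\delta_t\le\varepsilon$. Let $n_e(\varepsilon)$ be the number of updates of $e$ before that time, so that $T(\varepsilon)=\sum_en_e(\varepsilon)$. Under (C) the residual controls the error:

$$(1-\gamma)\|x^t-x^\star\|\le\delta_t\le(1+\gamma)\|x^t-x^\star\|.\tag{3.1}$$

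Our benchmark is the synchronous iteration $x\leftarrow F(x)$. It is guaranteed to reach residual $\varepsilon$ after updating every message

$$S(\varepsilon)=\Big\lceil\frac{\log(\delta_0/\varepsilon)}{\log(1/\gamma)}\Big\rceil$$

times.

The sequence $\delta_t$ need not decrease. Under (D), however, each message has its own decreasing potential. This and the next proposition are proved in Appendix B.

**Proposition 3.1.** *Assume (D) and set $U^t=Rr^t$. Then, for all $t$ and $e$,*

$$\|x_e^t-x_e^\star\|\le U_e^t\le\chi_e\delta_t\qquad\text{and}\qquad U^{t+1}\le U^t-\delta_t\mathbf 1_{e_t}.$$

Under (C) alone, we count large updates instead.

**Proposition 3.2.** *Assume (C) and in-degree at most $d$. Update one message at a time, in any order. For every integer $j\ge0$, each message undergoes at most $1+d+\dots+d^j$ updates that move it by more than $\gamma^{j+1}\delta_0/(1-\gamma)$.*

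## 4 Convergence theory for residual belief propagation

We begin with the cases in which the greedy rule is efficient. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Theorem 4.1.** *Assume (D). If message $e$ has been updated $n$ times before time $t$, then*

$$\|x_e^t-x_e^\star\|\le(1-1/\chi_e)^n\,U_e^0.$$

*Moreover,*

$$n_e(\varepsilon)\le\min\Big\{\frac{U_e^0}{\varepsilon},\ \chi_e\Big(2+\log\frac{\delta_0}{\varepsilon}\Big)\Big\}.\tag{4.1}$$

*If all row sums of $A$ are at most $\gamma<1$, then*

$$n_e(\varepsilon)\le S(\varepsilon)+\frac1{1-\gamma}\qquad\text{for every }e.\tag{4.2}$$

**Theorem 4.2.** *Consider RBP on a pairwise model, from any initial messages.*

*(i) If the sum-product map satisfies (C) on the whole message space, then (4.2) holds.*

*(ii) If the matrix (2.2) has spectral radius $\rho<1$, then*

$$T(\varepsilon)\le\frac{3N^2}{1-\rho}\Big(2+\log\frac{\delta_0}{\varepsilon}\Big).$$

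**Remark 4.3.** The first bound in (4.1) shows where the greedy rule saves work: a message with $U_e^0\le\varepsilon$ is never updated. For example, suppose that BP has converged and one potential is then changed. In case (i), a message at distance $j$ from the affected messages has $U^0_e\le\gamma^j\delta_0/(1-\gamma)$. On graphs of bounded degree, the number of updates is therefore bounded independently of $N$.

**Remark 4.4.** The order $N^2$ in (ii) is attained with $\rho=0$. Take an Ising path on $n$ vertices whose unary log-odds satisfy $1<h_1<\dots<h_n<2$, and start from uniform messages. The rightward messages do not depend on the leftward ones. As the coupling tends to infinity, their update tends to $x_{i\to i+1}=h_i+x_{i-1\to i}$.

In this limit the greedy rule updates the rightward messages $i,i+1,\dots,n-1$, each by $h_i$, successively for $i=n-1,\dots,1$. These finitely many choices are strict, so they persist for large finite couplings. Since $\delta_0<2$, we get $T(\delta_0/2)\ge n(n-1)/2$, while $N=2(n-1)$.

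We now turn to hypothesis (C) in full generality. Set

$$\kappa=\frac{\log(1-\gamma)}{\log\gamma}.$$

Let $W(N,d,\gamma)$ be the supremum of $T(\delta_0/2)$ over all maps with $N$ messages and in-degree at most $d$ that satisfy (C), and over all runs of Algorithm 1 with $\delta_0>0$.

**Theorem 4.5.** *Let $\gamma\in(0,1)$.*

*(i) Assume (C) and in-degree at most $d$. For every integer $j\ge\lfloor\kappa\rfloor$,*

$$n_e(\varepsilon)\le(1+d+\dots+d^j)\Big\lceil\frac{\log(\delta_0/\varepsilon)}{(j+1-\kappa)\log(1/\gamma)}\Big\rceil.$$

*(ii) Let $k$ be an integer with $1\le k<\kappa$. There is an integer $q=q(\gamma,k)$ with the following property. For all $m\ge1$ and $N\ge2kqm$, there are a map $F\colon\mathbb R^N\to\mathbb R^N$ satisfying (C), of in-degree at most $m+1$, and a starting point for which $T(\delta_0/2)\ge Nm^k/2$.*

*(iii) If $\kappa$ is not an integer, there are $c_\gamma,C_\gamma>0$ such that*

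$$c_\gamma\,Nd^{\lfloor\kappa\rfloor}\le W(N,d,\gamma)\le C_\gamma\,Nd^{\lfloor\kappa\rfloor}\qquad(1\le d\le N).$$

**Remark 4.6.** Synchronous and round-robin updates halve the residual in $O_\gamma(N)$ updates, whatever the in-degree [3, 5]. The worst-case price of the greedy rule is thus $d^{\lfloor\kappa\rfloor}$. The exponent is $0$ for $\gamma<1/2$, it is $1$ for $1/2<\gamma<(\sqrt5-1)/2$, and it is $21$ for $\gamma=0.9$. As $\gamma\to1$, it grows like $\frac1{1-\gamma}\log\frac1{1-\gamma}$.

The effect does not depend on using the residual as a stopping criterion. In the example of (ii), the error $\|x^t-x^\star\|$ keeps its initial value for at least $N(m-1)m^{k-1}/2$ updates.

The next theorem shows that the special form of the sum-product map does not prevent the slowdown.

**Theorem 4.7.** *Let $\gamma\in[0.98,1)$, let $k=\lfloor1/(50(1-\gamma))\rfloor$, and let $m\ge2$ be an integer. There is a Bayesian network with binary variables and strictly positive conditional probabilities, whose factor graph has $N\le10m^2/(1-\gamma)^7$ messages, such that:*

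*(i) the sum-product map sends a closed product set $X$ containing the uniform messages into itself, and satisfies (C) on $X$;*

*(ii) RBP started from the uniform messages has $T(\delta_0/2)\ge m^k$.*

*The same holds if contraction and residuals are measured by the $\ell_1$ distance between normalized messages.*

For fixed $\gamma$, this gives $\Omega_\gamma(N^{k/2})$ updates. For $m=2$ and $\gamma\to1$, it gives $\exp(\Omega(N^{1/7}))$ updates on models where synchronous BP halves the residual in $O(N^2)$ updates.

For smooth maps with scalar messages, the slow phase is a transient. The following applies in particular to sum-product on binary variables with factors of any size.

**Corollary 4.8.** *If $F\colon\mathbb R^N\to\mathbb R^N$ is continuously differentiable and satisfies (C), then $\limsup_{\varepsilon\to0}n_e(\varepsilon)/S(\varepsilon)\le1$ for every $e$.*

## 5 Conclusions, limitations and future work

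Max-norm contraction is enough for round-robin propagation to be efficient, but not for residual propagation. We determined the worst-case loss, showed that a large loss occurs for sum-product, and proved that essentially none occurs on pairwise models that contract on the whole message space.

Three points remain unsettled.

- For the countably many $\gamma$ at which $\kappa$ is an integer, our lower and upper exponents are $\kappa-1$ and $\kappa$.
- The exponent for sum-product in Theorem 4.7 is smaller than the general one by a factor of order $\log\frac1{1-\gamma}$.
- That theorem uses large factors, and its contraction holds on an invariant product set. We do not know whether a superpolynomial transient is possible for sum-product with factors of bounded size, or with contraction on the whole message space.

## Appendices

- Appendix A contains two facts on pairwise models.
- Appendix B proves the propositions of Sec. 3 and all upper bounds.
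- Appendix C constructs the slow instances.

## A Pairwise models and non-backtracking walks

We use Birkhoff's theorem [4] in the following form. If $K$ is a matrix with positive entries, the map $h\mapsto\log(K^\top e^h)$ has Lipschitz constant exactly $\tanh(\Delta/4)$ in the dynamic range norm. Here $\Delta$ is the largest value of $\log\frac{K(s,r)K(s',r')}{K(s,r')K(s',r)}$.

The inequality in the next lemma is known [8, 14].

**Lemma A.1.** *On a pairwise model, the inequality in (D) holds with the matrix (2.2). The Lipschitz constant of $F$ on the whole message space equals the largest row sum of this matrix.*

*Proof.* We have $F_{u\to v}(x)=\Gamma\big(\sum_{w\in\partial u\setminus v}x_{w\to u}\big)$, where $\Gamma$ is the map in Birkhoff's theorem for $K(s,r)=\phi_u(s)\psi_{uv}(s,r)$. Its Lipschitz constant is $\tau_{uv}$. The triangle inequality gives the first claim and bounds the Lipschitz constant of $F_{u\to v}$ by $(\deg u-1)\tau_{uv}$.

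If $\deg u\ge2$, set all incoming messages equal to $h/(\deg u-1)$ and vary $h$. This shows that the bound cannot be improved. If $\deg u=1$, both quantities vanish. ∎

**Lemma A.2.** *If the matrix (2.2) has spectral radius $\rho<1$, then $\chi_e\le1+2N/(1-\rho)$ for every $e$.*

*Proof.* All walks in this proof are non-backtracking. The weight of a walk is the product of $\tau$ over its edges. Let $G(u,v)$ be the total weight of walks from $u$ to $v$, including the empty walk when $u=v$. Reversing walks shows that $G$ is symmetric.

The entry $(A^j)_{ef}$ is a sum over walks of $j+1$ edges that start with $f$ and end with $e$, with the factor of the first edge omitted. Hence $G$ is finite, and it remains finite when all $\tau$ are multiplied by any $z\ge0$ with $z\rho<1$. Deleting the first and last edges of a walk gives

$$\chi_{u\to v}\le1+\sum_w\deg(w)\,G(w,u)\le1+N\max_{w,w'}G(w,w').$$

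It remains to bound the entries of $G$ by $2/(1-\rho)$.

*The largest entry is on the diagonal.* Fix $u$ and write $g_v=G(u,v)$. Let $y_{w\to v}$ be the total weight of walks from $u$ with last edge $w\to v$. Then

$$g_v=1_{\{v=u\}}+\sum_{w\in\partial v}y_{w\to v},\qquad y_{w\to v}=\tau_{vw}(g_w-y_{v\to w}).$$

Solving the second relation for the two orientations of an edge gives

$$y_{w\to v}=\frac{\tau_{vw}(g_w-\tau_{vw}g_v)}{1-\tau_{vw}^2}.\tag{A.1}$$

Substitution in the first relation gives $HG=I$ for a matrix $H$ depending only on $\tau$. This is the computation behind the weighted Ihara–Bass formula, see [18].

Thus $G$ is invertible. The same holds for the weights $z\tau$ with $0\le z\le1$, and $G=I$ at $z=0$. By continuity of eigenvalues, $G$ is positive definite. Its largest entry is therefore a diagonal entry $g=G(u,u)$. Fix this $u$. We may assume $g>2$.

*Bounding that entry.* Write $y_w=y_{w\to u}$ for $w\in\partial u$. Since $g_w\le g$, equation (A.1) gives

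$$y_w\le\frac{\tau_{uw}}{1+\tau_{uw}}\,g\le\frac g2.$$

Let $L_{ww'}$ be the total weight of *excursions* that leave $u$ through $w'$, return through $w$, and do not visit $u$ in between. Splitting a closed walk before its last excursion gives $y=L(g\mathbf 1-y)$. With $K=\mathbf 1\mathbf 1^\top-I$, we have

$$(Ky)_w=g-1-y_w\ge(1-2/g)(g-y_w).$$

Hence $(LK)^jy\ge(1-2/g)^jy$ for every $j$.

The sum of the entries of $(LK)^jy$ is the total weight of closed walks at $u$ with at least $j+1$ excursions. These walks have more than $j$ edges, so their total weight is $O(z^{-j})$ for every $z>1$ with $z\rho<1$. Since $\sum_wy_w=g-1>0$, it follows that $1-2/g\le\rho$. ∎

## B Convergence of the residual algorithm

**Proof of Proposition 3.1.** The vector $\eta_e=\|x^t_e-x_e^\star\|$ satisfies $(I-A)\eta\le r^t$, by the triangle inequality and (D). Since $R\ge0$, we get $\eta\le U^t$. Also $r^t\le\delta_t\mathbf 1$, so $U^t\le\delta_t\chi$.

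Step $t$ moves only $e_t$, and moves it by $\delta_t$. For $e\ne e_t$, this gives $r_e^{t+1}\le r_e^t+A_{ee_t}\delta_t$. For $e=e_t$, it gives

$$r_e^{t+1}=\|F_e(x^{t+1})-F_e(x^t)\|\le A_{ee}\delta_t.$$

Together these read $r^{t+1}\le r^t-\delta_t(I-A)\mathbf 1_{e_t}$. Multiplying by $R$ completes the proof. ∎

**Proof of Proposition 3.2.** Let $D=\delta_0/(1-\gamma)$. We first show that

$$\|x^t-x^{t'}\|\le D\qquad\text{for all }t,t',\tag{B.1}$$

by induction on $\max\{t,t'\}$. Each value of message $e$ is either $x_e^0$ or the image under $F_e$ of an earlier iterate. By the induction hypothesis, two values of the second kind differ by at most $\gamma D$. A value of the second kind differs from $x_e^0$ by at most $\gamma D+\delta_0=D$. This proves (B.1).

For $a>0$, let $V_e(a)$ be the supremum of the numbers $p\ge0$ for which there are times $t_1<t_1'\le t_2<t_2'\le\dots\le t_p<t_p'$ with

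$$\|x_e^{t_i'}-x_e^{t_i}\|>a\qquad(1\le i\le p).$$

By (B.1), $V_e(D)=0$. We claim that

$$V_e(a)\le1+\sum_{f\in P(e)}V_f(a/\gamma).\tag{B.2}$$

Take such a family of times. Message $e$ is updated before time $t_1'$. For $t\ge t_1'$, let $\iota(t)<t$ be the last step at which it was updated. Then $x_e^t=F_e(x^{\iota(t)})$, and $\iota$ is nondecreasing.

Because $X$ is a product, (C) implies $\|F_e(x)-F_e(y)\|\le\gamma\max_{f\in P(e)}\|x_f-y_f\|$. So for each $i\ge2$, some $f\in P(e)$ moves by more than $a/\gamma$ between the times $\iota(t_i)$ and $\iota(t_i')$. These intervals are nondegenerate and have disjoint interiors. Grouping them according to $f$ gives (B.2).

Induction on $j$ now yields $V_e(\gamma^{j+1}D)\le1+d+\dots+d^j$. The updates counted in the proposition form an admissible family of intervals of length one, so the statement follows. ∎

**Proof of Theorem 4.1.** By Proposition 3.1, $U_e^t$ is nonnegative and nonincreasing. An update of $e$ lowers it by at least $\delta_t\ge U_e^t/\chi_e$. After $n$ such updates,

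$$U_e^t\le(1-1/\chi_e)^nU_e^0\le(1-1/\chi_e)^n\chi_e\delta_0.\tag{B.3}$$

This proves the error bound.

Before time $T(\varepsilon)$, each update of $e$ also lowers $U_e$ by more than $\varepsilon$. Hence $n_e(\varepsilon)\le U_e^0/\varepsilon$, and at most $\chi_e$ updates of $e$ remain once $U_e\le\chi_e\varepsilon$. By (B.3), this level is reached within $\lceil\chi_e\log(\delta_0/\varepsilon)\rceil$ updates of $e$. Since $\chi_e\ge1$, we obtain (4.1).

If the row sums are at most $\gamma$, then $\chi_e\le1/(1-\gamma)$ and $1-1/\chi_e\le\gamma$. The same level is then reached within $S(\varepsilon)$ updates of $e$, which gives (4.2). ∎

**Proof of Theorem 4.2.** In case (i), Lemma A.1 shows that (D) holds with row sums at most $\gamma$, so (4.2) applies. In case (ii), Lemmas A.1 and A.2 give (D) with $\chi_e\le3N/(1-\rho)$. Summing (4.1) over $e$ gives the claim. ∎

**Proof of Theorem 4.5(i).** Set $\theta=\gamma^{j+1}/(1-\gamma)=\gamma^{j+1-\kappa}<1$. Every update before time $T(\theta\delta_0)$ has size greater than $\theta\delta_0$. By Proposition 3.2, this time is finite, and each message is updated at most $1+d+\dots+d^j$ times before it. Restart the argument from that iterate. After at most $\lceil\log(\delta_0/\varepsilon)/\log(1/\theta)\rceil$ such phases, the residual is at most $\varepsilon$. ∎

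**Proof of Corollary 4.8.** Condition (C) gives $\sum_f|\partial_fF_e(x^\star)|\le\gamma$. Fix $\gamma'\in(\gamma,1)$. On a small closed max-norm ball around $x^\star$, the matrix $A_{ef}=\max|\partial_fF_e|$ has row sums at most $\gamma'$.

This ball is a product set, it is mapped into itself by $F$, and (D) holds on it. The iterates enter it by Theorem 4.5(i) and (3.1). Applying (4.2) from that time gives $n_e(\varepsilon)\le\log(1/\varepsilon)/\log(1/\gamma')+O(1)$. Let $\gamma'\downarrow\gamma$. ∎

## C Slow instances

Both constructions use chains of coordinates that release a large change only after a small update at their head. Heads in deeper layers have slightly larger residuals. The greedy rule therefore recomputes all deeper layers after every single chain.

### C.1 Layers of chains

There are layers $\ell=0,\dots,k-1$. Each has $m$ chains, and each chain has $q$ scalar coordinates $x_1,\dots,x_q$. All chains in layer $\ell$ read a common number $z_\ell$, called the *drive*. The update $F_1$ depends only on $z_\ell$. For $i\ge2$, the update $F_i$ depends only on $z_\ell$ and $x_{i-1}$.

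The constructions will provide numbers $B_\ell>0$ and

$$0<\beta=b_{-1}<b_0<\dots<b_{k-1}<\beta'.$$

For each layer they will also provide amplitudes $a_1=b_\ell$ and $a_2,\dots,a_q\ge\beta'$. Whenever $z_\ell=\sigma B_\ell$ with $\sigma\in\{\pm1\}$, the following will hold.

- **(P1)** $F_1=\sigma a_1$. If $i\ge2$ and $x_{i-1}=\sigma a_{i-1}$, then $F_i=\sigma a_i$.
- **(P2)** If $i\ge2$ and $x_{i-1}=-\sigma a_{i-1}$, then $|F_i+\sigma a_i|\le2\beta$.

A chain is in *position $p$* if $x_i=\sigma a_i$ for $i\le p$ and $x_i=-\sigma a_i$ for $i>p$. By (P1) and (P2), its residuals then satisfy

$$r_i=0\quad(i\le p),\qquad r_{p+1}=2a_{p+1}\quad(\text{if }p<q),\qquad r_i\le2\beta\quad(i>p+1).\tag{C.1}$$

Updating coordinate $p+1$ moves the chain to position $p+1$. We call position $0$ *loaded* and position $q$ *at rest*. Reversing the sign of the drive turns a chain at rest into a loaded one.

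The drive $z_0=B_0$ is constant. Initially, layer $0$ is loaded and all other layers are at rest. For $\ell<k$, define a recursive schedule.

> **Sweep($\ell$).** For each chain of layer $\ell$, in any order:
> 1. update its coordinates $1,\dots,q$ in this order;
> 2. reverse the sign of $z_{\ell+1}$;
> 3. call Sweep($\ell+1$).

Each construction specifies how step 2 takes place and what Sweep($k$) does. Neither changes a chain coordinate.

**Lemma C.1.** *An execution of Sweep(0) calls Sweep($k$) exactly $m^k$ times and ends with all chains at rest. During the execution, the following hold.*

*(a) When a chain of layer $\ell$ is to be chosen, the heads of the chains not yet treated in the current call have residual $2b_\ell$. All other chain residuals are at most $2b_{\ell-1}$.*

*(b) Between two updates in step 1, the next coordinate has residual at least $2\beta'$. All other chain residuals are at most $2b_{k-1}$.*

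*(c) During step 2 and during Sweep($k$), all chain residuals are at most $2b_{k-1}$.*

*Proof.* Suppose Sweep($\ell$) is called with layer $\ell$ loaded and all deeper layers at rest. We show by downward induction that it ends with all layers from $\ell$ on at rest, and leaves earlier layers unchanged.

Step 1 brings one chain to rest. Step 2 loads layer $\ell+1$, if there is one. By the induction hypothesis, step 3 brings all deeper layers back to rest. Repeating this $m$ times proves the claim and the count.

Consequently, every chain other than the one being updated is always loaded or at rest. When a chain of layer $\ell$ is to be chosen, the deeper layers are at rest, and the loaded chains of layer $\ell$ are exactly the untreated ones. Statements (a)–(c) now follow from (C.1). ∎

The drives will be computed by the min-sum parity rule

$$\operatorname{par}(y)=\Big(\prod_{j=1}^m\operatorname{sign}y_j\Big)\min_j|y_j|\qquad(y\in\mathbb R^m).$$

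This function is $1$-Lipschitz in the max-norm. Indeed, if $\operatorname{par}(y)\operatorname{par}(y')\ge0$, the two values differ by $\big|\min_j|y_j|-\min_j|y_j'|\big|$. Otherwise $y_jy_j'<0$ for some $j$, and they differ by at most $|y_j|+|y_j'|=|y_j-y_j'|$.

### C.2 Proof of Theorem 4.5(ii) and (iii)

*Parameters.* The assumption $1\le k<\kappa$ gives $\gamma^k>1-\gamma$, and in particular $\gamma>1/2$. Choose $B_0$ and then $q$ so that

$$\gamma^{-k}<B_0<\frac1{1-\gamma},\qquad\frac{1-\gamma^q}{1-\gamma}\ge B_0.$$

Set $B_\ell=\gamma^\ell B_0$, $\beta=1$ and $\beta'=\min\{B_k,3/2\}>1$. Choose any $b_0<\dots<b_{k-1}$ in $(1,\beta')$.

*The map.* For $0\le\ell<k$, let $z_{\ell+1}=\gamma\operatorname{par}(y)$, where $y$ lists the last coordinates of the chains in layer $\ell$. Here the drive is a function of the state and is not itself a coordinate. In each chain of layer $\ell$, put

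$$F_1=\operatorname{median}(z_\ell,-b_\ell,b_\ell),\qquad F_i=\operatorname{median}(z_\ell,\ \gamma x_{i-1}-1,\ \gamma x_{i-1}+1)\quad(i\ge2).$$

The remaining $N-kqm\ge N/2$ coordinates are *outputs*, each with update $z_k$. The median is $1$-Lipschitz in the max-norm. Hence $F$ satisfies (C) on $\mathbb R^N$, and its in-degree is at most $m+1$.

*Amplitudes.* Let $a_1=b_\ell$ and $a_i=\min\{B_\ell,\gamma a_{i-1}+1\}$. Then $a_2\ge\beta'>a_1$. The recursion is monotone, so the $a_i$ are nondecreasing. By induction, $a_i\ge\min\{B_\ell,(1-\gamma^i)/(1-\gamma)\}$, and hence $a_q=B_\ell$.

Property (P1) is immediate. For (P2), by symmetry take $\sigma=1$. If $x_{i-1}=-a_{i-1}$, then $F_i=1-\gamma a_{i-1}$ because $B_\ell>1$. Therefore $0\le F_i+a_i\le2$.

*The run.* Start with layer $0$ loaded. Choose the other coordinates, layer by layer, to have zero residual. Updating the last coordinate of a chain reverses the next drive, so step 2 is automatic. Let Sweep($k$) update all outputs, in any order.

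An output awaiting its update in Sweep($k$) has residual $2B_k\ge2\beta'$. At all other times its residual is zero. Together with Lemma C.1, this shows by induction on time that every run of Algorithm 1 is an execution of Sweep(0), until that execution ends.

All these updates have size greater than $2$, whereas $\delta_0=2b_0<3$. Each output is updated $m^k$ times. This proves (ii).

The final state is $x^\star$, and all coordinates stay in $[-B_0,B_0]$. So the error equals $2B_0$ until the last chain of layer $0$ has been treated, as stated in Remark 4.6.

*Part (iii).* The upper bound is (i) with $j=\lfloor\kappa\rfloor$. For the lower bound, a constant map with equal initial residuals shows that $W\ge N$. This suffices when $k:=\lfloor\kappa\rfloor$ is zero. It also suffices, with a smaller $c_\gamma$, when $d=1$ or $N<2kq$. In the remaining cases, apply (ii) with

$$m=\min\{d-1,\lfloor N/(2kq)\rfloor\}\ge\frac d{4kq}.\qquad∎$$

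### C.3 Proof of Theorem 4.7

Write $h=1-\gamma\le1/50$, so that $kh\le1/50$. Set

$$\lambda=1-2h,\quad\alpha=\lambda-\tfrac14,\quad q=\lceil4\log(1/h)\rceil,\quad\omega=\tfrac h2,\quad\zeta=\tfrac{h^2}4,\quad M=\Big\lceil\frac m{\omega^2\zeta^2}\Big\rceil.$$

We first build an ideal map whose greedy choices hold with a margin. We then approximate it by sum-product.

**Step 1: the ideal map.** Let $\beta=1/4$, $\beta'=0.36$, $b_\ell=1/4+(\ell+1)h\le0.27$ and $B_0=1$. Given $B_\ell$, define the chains of layer $\ell$ by

$$\Phi_1=\frac{b_\ell}{B_\ell}z_\ell,\qquad\Phi_i=\alpha x_{i-1}+\frac{z_\ell}4\quad(i\ge2).$$

Their amplitudes are $a_1=b_\ell$ and $a_i=\alpha a_{i-1}+B_\ell/4$.

Attach to each chain $M$ *copy* coordinates, each with update $\lambda x_q$. The drive $z_{\ell+1}$ is now a coordinate, called a *gate*. Its update is $\lambda\operatorname{par}(y)$, where $y_j$ is the average of the copies of the $j$-th chain in layer $\ell$. Set $B_{\ell+1}=\lambda^2a_q$.

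We claim that $1-13h\ell\le B_\ell\le1$ for $\ell\le k$, and hence $B_\ell\ge0.74$. Suppose this holds for some $\ell<k$. Then all $a_i\le1$. Since $a_1\ge B_\ell/4$ and $\alpha^q\le(3/4)^q\le h$,

$$a_q\ge\frac{B_\ell}4\cdot\frac{1-\alpha^q}{1-\alpha}\ge B_\ell\,\frac{1-h}{1+8h}\ge B_\ell-9h.$$

Thus $B_\ell-13h\le B_{\ell+1}\le1$, which proves the claim.

It follows that $a_2\ge(0.71+0.74)/4>\beta'>a_1$, so the amplitudes increase. Property (P1) holds by definition. In (P2) we have $|\Phi_i+\sigma a_i|=B_\ell/2\le2\beta$.

Let $V$ be the set of all coordinates. The resulting map $\Phi$ sends $[-1,1]^V$ into itself and is $\lambda$-Lipschitz in the max-norm. Let $\xi^0$ be the state in which layer $0$ is loaded and all other residuals vanish.

**Step 2: the margin.** Step 2 of Sweep now consists of updating the $M$ copies of the current chain, in any order, and then the gate. Sweep($k$) does nothing. Call a coordinate *permitted* if Sweep allows it as the next update. We claim that, until Sweep(0) ends,

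$$\text{each permitted residual is at least }2b_0\text{ and exceeds each non-permitted residual by at least }2h.\tag{C.2}$$

Outside step 2, copies and gates have zero residual, so (C.2) follows from Lemma C.1(a) and (b).

During step 2, chain residuals are at most $0.54$. A copy awaiting its update has residual $2\lambda a_q\ge2B_{\ell+1}>1$. The inputs of the gate have moved by at most $2\lambda a_q$ since its residual was zero. Its residual is thus at most $\lambda\cdot2\lambda a_q$, which is smaller by more than $2h$. After all copies are updated, the gate has residual $2B_{\ell+1}>1$. All other copies and gates have zero residual. This proves (C.2).

**Step 3: sum-product on a Bayesian network.** Associate a variable $s_v\in\{\pm1\}$ with each $v\in V$. Its parents are the coordinates on which $\Phi_v$ depends, and this directed graph is acyclic. The factors are conditional probabilities

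$$P(s_v\mid s_{\mathrm{pa}(v)})=\tfrac12\big(1+s_vf_v(s_{\mathrm{pa}(v)})\big),\qquad|f_v|<1,$$

and all unary potentials equal $1$. Call the message from this factor to $v$ *forward*, and its messages to the parents *backward*.

Suppose all backward messages are uniform. Summing over $s_v$ in (2.1) shows that they stay uniform and have zero residual. If $\mu_v$ denotes the mean of the normalized forward message to $v$, then (2.1) becomes

$$\mu_v\leftarrow\mathbb E\,f_v(s_{\mathrm{pa}(v)}),\qquad\text{with independent parents of means }\mu_u.\tag{C.3}$$

Let $X$ consist of the message vectors with uniform backward messages and

$$\mu_v=\omega(\xi_v-\xi^0_v),\qquad\xi\in[-1,1]^V.$$

This is a closed product set on which $|\mu_v|\le h$. The uniform messages correspond to $\xi=\xi^0$. Write $\widetilde\Phi$ for the update (C.3) in the coordinates $\xi$.

For a chain or copy coordinate, $\Phi_v$ is affine, with coefficients $c_u$ satisfying $\sum_u|c_u|\le\lambda$. Define

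$$f_v(s)=\omega\big(\Phi_v(\xi^0)-\xi_v^0\big)+\sum_uc_us_u.$$

Then $|f_v|\le h+\lambda<1$ and $\widetilde\Phi_v=\Phi_v$.

For a gate, clip $\operatorname{par}$ to $[-1,1]$, and let $\Psi(y)$ be the average of the clipped function over $y+[-\zeta,\zeta]^m$. Then $|\Psi|\le1$, the function $\Psi$ is $1$-Lipschitz in the max-norm, and $|\Psi-\operatorname{par}|\le\zeta$ on $[-1,1]^m$. Each $\partial_j\Psi$ is an average of difference quotients with step $2\zeta$, so it is $(1/\zeta)$-Lipschitz. In particular, $\Psi$ is continuously differentiable and $\sum_j|\partial_j\Psi|\le1$.

Let $C_j$ be the set of copies of the $j$-th chain feeding the gate $v$. Define

$$Y_j(s)=\frac1M\sum_{u\in C_j}\Big(\xi_u^0+\frac{s_u}\omega\Big),\qquad f_v(s)=\omega\big(\lambda\Psi(Y(s))-\xi_v^0\big).$$

Then $|f_v|\le h$ and $\widetilde\Phi_v(\xi)=\lambda\,\mathbb E\Psi(Y)\in[-1,1]$. Hence sum-product maps $X$ into itself.

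The mean of $Y_j$ is the average of $\xi$ over $C_j$, and its variance is at most $1/(\omega^2M)$. Therefore $\mathbb E\|Y-\mathbb EY\|_\infty\le\sqrt{m/(\omega^2M)}\le\zeta$, and

$$\|\widetilde\Phi(\xi)-\Phi(\xi)\|_\infty\le2\zeta\qquad(\xi\in[-1,1]^V).\tag{C.4}$$

**Step 4: contraction.** Let $v$ be a gate and $u\in C_j$. Flipping $s_u$ changes $Y_j$ by $2/(\omega M)$. It therefore changes $\Psi(Y)$ by at most

$$\frac2{\omega M}|\partial_j\Psi(Y)|+\frac2{\zeta\omega^2M^2}.$$

The derivative of an expectation with respect to $\mu_u$ is half the expected difference between $s_u=1$ and $s_u=-1$. Since $\partial\mu_u/\partial\xi_u=\omega$, summing over the $mM$ parents gives

$$\sum_u\Big|\frac{\partial\widetilde\Phi_v}{\partial\xi_u}\Big|\le\lambda\Big(\mathbb E\sum_j|\partial_j\Psi(Y)|+\frac m{\zeta\omega M}\Big)\le\lambda(1+\omega\zeta).$$

A binary message of mean $\mu$ has log-odds $2\operatorname{artanh}\mu$. So, for two forward messages occurring in $X$,

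$$|\xi_v-\xi_v'|\le\frac{\|x_v-x_v'\|}{2\omega}\le\frac{|\xi_v-\xi_v'|}{1-h^2}.\tag{C.5}$$

The Lipschitz constant of sum-product on $X$ is thus at most

$$\frac{(1-2h)(1+h^3/8)}{1-h^2}\le1-h=\gamma.$$

This proves (i).

**Step 5: RBP follows the slow schedule.** Let $\widetilde\xi^t$ be the RBP iterates. Let $\xi^t$ be obtained from $\xi^0$ by updating the same coordinates with $\Phi$. If $\|\widetilde\xi^t-\xi^t\|_\infty\le h/4$, then (C.4) gives

$$\|\widetilde\Phi(\widetilde\xi^t)-\Phi(\xi^t)\|_\infty\le2\zeta+\lambda h/4=h/4.$$

By induction, both bounds hold at every step. The two residual vectors, in the coordinates $\xi$, therefore differ by at most $h/2$ in each entry.

These residuals are at most $2$. By (C.5), passing to the dynamic range norm divided by $2\omega$ changes them by at most $2h^2/(1-h^2)<h/2$. Each rescaled RBP residual thus differs from the ideal one by less than $h$.

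By (C.2) and induction on $t$, RBP chooses a permitted coordinate at every step until Sweep(0) ends. During this time,

$$\frac{\delta_t}{2\omega}>2b_0-h>\frac12,\qquad\frac{\delta_0}{2\omega}<2b_0+h<1.$$

By Lemma C.1, the last gate is updated $m^k$ times. This proves (ii).

The $\ell_1$ distance between two normalized forward messages is exactly $\omega|\xi_v-\xi_v'|$. Steps 4 and 5 therefore apply to it as well, without the distortion in (C.5).

Finally, each layer contributes at most $3mq+3mM+1\le7mM$ messages. Since $M\le65m/h^6$ and $k\le1/(50h)$, we obtain $N\le10m^2/h^7$. ∎

## References

[1] V. Aksenov, D. Alistarh and J. H. Korhonen, Scalable belief propagation via relaxed scheduling, *NeurIPS* (2020).

[2] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni and S.-H. Teng, Local computation of PageRank contributions, *Workshop on Algorithms and Models for the Web-Graph* (2007).

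[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall (1989).

[4] G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85 (1957).

[5] G. Elidan, I. McGraw and D. Koller, Residual belief propagation: informed scheduling for asynchronous message passing, *UAI* (2006).

[6] A. Frommer and D. B. Szyld, On the convergence of randomized and greedy relaxation schemes for solving nonsingular linear systems of equations, *Numer. Algorithms* 92 (2023).

[7] J. Gonzalez, Y. Low and C. Guestrin, Residual splash for optimally parallelizing belief propagation, *AISTATS* (2009).

[8] A. T. Ihler, J. W. Fisher III and A. S. Willsky, Loopy belief propagation: convergence and effects of message errors, *J. Mach. Learn. Res.* 6 (2005).

[9] D. B. Johnson, A note on Dijkstra's shortest path algorithm, *J. ACM* 20 (1973).

[10] F. Koehler, Fast convergence of belief propagation to global optima: beyond correlation decay, *NeurIPS* (2019), arXiv:1905.09992.

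[11] V. Kostic, S. Salzo and M. Pontil, Convergence of batch Greenkhorn for regularized multimarginal optimal transport, arXiv preprint (2021).

[12] L. Li and M. L. Littman, Prioritized sweeping converges to the optimal value function, technical report, Rutgers University (2008).

[13] P. Lofgren and A. Goel, Personalized PageRank to a target node, arXiv preprint (2013).

[14] J. M. Mooij and H. J. Kappen, Sufficient conditions for convergence of the sum-product algorithm, *IEEE Trans. Inform. Theory* 53 (2007).

[15] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann (1988).

[16] C. Sutton and A. McCallum, Improved dynamic schedules for belief propagation, *UAI* (2007).

[17] A. I. Vila Casado, M. Griot and R. D. Wesel, LDPC decoders with informed dynamic scheduling, *IEEE Trans. Commun.* 58 (2010).

[18] Y. Watanabe and K. Fukumizu, Graph zeta function in the Bethe free energy and loopy belief propagation, *NeurIPS* (2009).
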